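# Identifiable Social Networks Can Require Exponentially Many Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the common neighbor model of Fish, Huang and Reyzin, every agent votes with the majority of its neighbors' hidden random preferences. Some networks cannot be recovered in this model because they share their vote distribution with another network. We show that, with unbiased preferences and fair tie-breaking, recovery can fail badly even when there is no such ambiguity.

For infinitely many $n$, we construct two edge-disjoint graphs of bounded degree on the same $n$ labeled vertices. Each is the only graph with its vote distribution. Yet they agree on the joint votes of every set of fewer than $cn$ agents, for a constant $c>0$, and telling them apart takes $2^{\Omega(n)}$ rounds. This is optimal up to the constant in the exponent.

The construction can hide any counting problem. As a result, deciding whether two graphs have the same vote distribution is $\mathsf{C_=P}$-complete, and finding a maximum likelihood graph is $\mathsf{PP}$-hard under randomized reductions. We also answer an open question of Fish, Huang and Reyzin by showing that recognizing squares of adjacency matrices is $\mathsf{NP}$-complete.

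## Introduction

Votes are often public, while the relationships that shape them are not. Fish, Huang and Reyzin [7] asked when the relationships can be reconstructed from the votes, and studied two models.

In Conitzer's independent conversation model [5], hidden opinions live on the edges. When opinions are unbiased, a covariance test recovers every graph. For bounded degree, the covariance bound in [7] implies that $O(\log n)$ rounds suffice.

In the common neighbor model, hidden opinions live on the vertices, and much less is known. Fish et al. observed that all perfect matchings give the same vote distribution. They also related the fitting of covariances to finding square roots of adjacency matrices, and left the complexity of that problem open. This leaves three basic questions. Which networks are determined by their votes? If a network is determined, how many votes reveal it? Can we compute the network that best explains a given record?

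There are reasons to expect positive answers for bounded degree. Each vote is a monotone function of a few independent bits, so a shared influence always shows up as a positive correlation. Efficient learning is possible in several latent variable models with only positive influences. Examples are OR gates of bounded fan-in [10], restricted noisy-OR networks [11], and sparse ferromagnetic restricted Boltzmann machines [3, 8]. The usual way to defeat low-order statistics is to hide a parity, which seems to need negative influences.

We show that unweighted majority votes can hide a parity of linearly many agents, exactly and with bounded degree. The coefficient of this parity can moreover be made proportional to the answer to any counting problem. This gives worst-case answers to all three questions.

The closest earlier lower bounds concern different settings. The exponential bound in [7] is for the edge model with biased opinions and dense graphs, where almost every vote is unanimous. The $\#\mathsf P$-hardness result in [7] is also for the edge model, and concerns the value of the maximum likelihood. Ours concerns finding a maximizing graph. Chistikov et al. [4] prove computational hardness of learning majority dynamics when the initial opinions are observed, a setting in which polynomially many samples suffice for PAC learning. Azogagh et al. [1] give heuristics for reconstructing a graph from its squared adjacency matrix, and suspect that the problem is $\mathsf{NP}$-hard.

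## Models and results

Graphs are simple, undirected and labeled unless stated otherwise. We write $\Gamma_G(v)$ for the neighborhood of $v$, and $[E]$ for the indicator of a statement $E$.

**Definition (common neighbor model [7], with $p=q=1/2$).** *In each round, the vertices receive independent uniform preferences in $\{-1,1\}$. A vertex $v$ casts the vote $X_v$ given by the sign of the sum of its neighbors' preferences, using its own fair coin if the sum is zero. Rounds are independent, and only the votes are observed.*

Every statement about votes below refers to this unbiased model. Let $\mathcal V_G$ be the distribution of one round. Two graphs on the same vertex set are *equivalent* if they have the same distribution. A graph is *identifiable* if no other graph on its vertex set, of any degree, is equivalent to it. The constants $c>0$ and $d$ below are absolute.

**Result 1.** *For infinitely many $n$, there are two identifiable, edge-disjoint graphs on the same $n$ vertices, with maximum degree at most $d$, that agree on the joint votes of every set of fewer than $cn$ vertices. Given that the hidden graph is one of the two, naming even one of its edges with probability $2/3$ takes $2^{\Omega(n)}$ rounds. Conversely, $2^{O(n)}$ rounds recover every graph up to equivalence. (See **Theorems 4** and **7**.)*

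One might hope to at least characterize the identifiable graphs. The next result rules out any characterization that can be checked in the polynomial hierarchy, unless the hierarchy collapses.

**Result 2.** *Deciding equivalence is $\mathsf{C_=P}$-complete, and deciding non-identifiability is $\mathsf{C_=P}$-hard, even for input graphs of maximum degree at most $d$. (See **Theorem 8**.)*

**Result 3.** *Finding a maximum likelihood graph for a given list of rounds is $\mathsf{PP}$-hard under randomized polynomial-time reductions. (See **Theorem 9**.)*

The *gap* of a Boolean circuit is the number of inputs it accepts minus the number it rejects. We use the standard facts that testing whether the gap is zero is $\mathsf{C_=P}$-complete, and that finding the sign of a nonzero gap is $\mathsf{PP}$-hard [6].

The last result has a separate and much shorter proof.

**Result 4.** *It is $\mathsf{NP}$-complete to decide whether a matrix is the square of the adjacency matrix of a graph. The same holds for deciding whether it is the vote covariance matrix of a graph. (See **Theorem 10**.)*

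## Hiding a count in majority votes

We first separate the two roles of an agent. A *panel* consists of *sources*, which are independent uniform signs, and *voters*. Each voter *sees* an odd number of distinct sources and outputs the sign of their sum. The *audience* of a source is the set of voters that see it. The *overlap graph* joins two voters if they see a common source.

Two panels on the same voter set $U$ form a *tame pair* if:

1. every voter sees at most 21 sources, and every audience has between 1 and 7 members;
2. they have the same overlap graph, and it is connected;
3. in each panel, some voter sees three sources with pairwise different audiences.

A *balance system* $\Lambda$ has variables $z_1,\dots,z_k\in\{-1,1\}$ and forms $\ell_1,\dots,\ell_m$, each a sum of 0, 2, 4 or 6 distinct variables. Every variable occurs in at most four forms, and $z_2$ occurs in at least one. By appending empty forms, we always take $m\ge2$ to be even and $\ell_m$ to be empty. Define

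$$\operatorname{gap}(\Lambda)=\frac12\sum_z z_1z_2\prod_{i=1}^m[\ell_i(z)=0].$$

**Theorem 1.** *From a balance system $\Lambda$ one can construct in polynomial time a tame pair $\Pi_0,\Pi_1$ on $N=6m+4$ voters whose output distributions satisfy*

$$\mu_1(x)-\mu_0(x)=\frac{\operatorname{gap}(\Lambda)}{2^{18m+k+5}}\prod_{u\in U}x_u\qquad\text{for all }x\in\{-1,1\}^U.\tag{1}$$

In particular, the two panels become indistinguishable as soon as one voter is ignored.

The proof uses one identity repeatedly. For a quadruple $\xi\in\{-1,1\}^4$, put $P(\xi)=\xi_1+\xi_2$ and $Q(\xi)=\xi_3+\xi_4$. Let $\operatorname{Pair}(\xi;A,B)$ denote the two votes

$$X=\operatorname{sgn}(\xi_1+\xi_3+A),\qquad Y=\operatorname{sgn}(\xi_2+\xi_3+B).$$

**Lemma 2.** *Let $A,B$ be odd integers. Let $f:\{-2,0,2\}^2\to\mathbb R$ be antisymmetric, meaning $f(i,j)=-f(j,i)$. With $f$ evaluated at $(P(\xi),Q(\xi))$,*

$$\sum_\xi f=\sum_\xi fX=\sum_\xi fY=0,\qquad \sum_\xi fXY=4\sum_{\tau=\pm1}f(-2\tau,0)\,[A=B=\tau].$$

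*Proof.* The coordinate permutation $(1\,3)(2\,4)$ negates $f$ and preserves $X$. The permutation $(2\,3)(1\,4)$ negates $f$ and preserves $Y$. This gives the three zero sums.

Let $F(i,j)$ be the sum of $XY$ over quadruples with $(P,Q)=(i,j)$. The last sum equals $\sum_{i<j}f(i,j)\big(F(i,j)-F(j,i)\big)$. Both $F(2,-2)$ and $F(-2,2)$ equal $\operatorname{sgn}A\operatorname{sgn}B$, so they cancel. For $\tau=\pm1$,

$$\begin{aligned}
F(-2\tau,0)&=\operatorname{sgn}(A-2\tau)\operatorname{sgn}(B-2\tau)+\operatorname{sgn}A\operatorname{sgn}B,\\
F(0,-2\tau)&=\operatorname{sgn}(A-2\tau)\operatorname{sgn}B+\operatorname{sgn}A\operatorname{sgn}(B-2\tau).
\end{aligned}$$

Their difference is $\big(\operatorname{sgn}A-\operatorname{sgn}(A-2\tau)\big)\big(\operatorname{sgn}B-\operatorname{sgn}(B-2\tau)\big)=4[A=B=\tau]$. □

An antisymmetric weight therefore survives only if both voters are observed. It then passes to the sources in $A$ and $B$, where we will make it antisymmetric again.

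The resulting chain has two parts. The first produces sums $x_i^+$ and $x_i^-$ of sources that behave, in all surviving terms, like a free sign and its negation. The second uses these negations to impose the equations of $\Lambda$.

### The construction

There are $18m+k+5$ sources:

- a quadruple $\eta^0$, a sign $w_0$, and the variables $z_1,\dots,z_k$;
- for each $1\le i\le m$, two quadruples $\xi^i,\eta^i$ and ten signs $\alpha_i,\beta_i,\alpha_i',\beta_i',r_i,w_i,a_i,b_i,y_i,t_i$.

For $1\le i\le m$, define the following sums of sources:

$$\begin{aligned}
s_i&=\alpha_i+\beta_i, & s_i'&=\alpha_i'+\beta_i',\\
A_i&=P(\xi^i)+\alpha_i+\alpha_i'+r_i, & B_i&=w_{i-1}+P(\xi^i)+Q(\xi^i)+s_i+s_i',\\
x_i^+&=s_i+Q(\eta^i)+w_i, & x_i^-&=s_i'+Q(\eta^i)+w_i,\\
D_i&=a_i+b_i+y_i+t_i+x_i^-.
\end{aligned}$$

Also set $A_{m+1}=B_{m+1}=D_1$ and $D_{m+1}=z_1$. The voters are, in order, as follows.

**Start.** The first voter is $\operatorname{sgn}(P(\eta^0)+w_0)$ in $\Pi_0$ and $\operatorname{sgn}(Q(\eta^0)+w_0)$ in $\Pi_1$. This is the only difference between the panels. Next comes $\operatorname{Pair}(\eta^0;A_1,B_1)$.

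**First part.** For $i=1,\dots,m$, take

$$\operatorname{Pair}\big(\xi^i;\;P(\eta^i)+w_i,\;Q(\eta^i)+w_i+s_i+s_i'\big)\quad\text{and then}\quad\operatorname{Pair}(\eta^i;A_{i+1},B_{i+1}).$$

**Second part.** For $i=1,\dots,m$, take

$$\operatorname{sgn}(a_i+x_i^++D_{i+1})\quad\text{and}\quad\operatorname{sgn}(b_i+x_i^++D_{i+1}+\ell_i).$$

**End.** The last voter outputs $z_2$.

Every voter sums an odd number of distinct sources. Distinctness uses $m\ge2$ and the emptiness of $\ell_m$.

*Proof of Theorem 1.* For $S\subseteq U$, sum the product of the votes of $S$ over all assignments to the sources. Let $\Delta(S)$ be this sum for $\Pi_1$ minus this sum for $\Pi_0$. By Fourier inversion, (1) is equivalent to

$$\Delta(S)=0\ \text{ for } S\ne U,\qquad \Delta(U)=2^N\operatorname{gap}(\Lambda).$$

We process the voters in order. At each stage, $\Delta(S)$ is a sum of a *weight* times the product of the unprocessed votes in $S$. Each application of Lemma 2 sums over a quadruple on which, among the unprocessed voters, only the next pair depends. It shows that $\Delta(S)=0$ unless $S$ contains both voters of that pair. We then assume that it does, and continue.

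Put $h(j)=[j=1]-[j=-1]$ and $g(j)=[j=2]-[j=-2]$. Both functions are odd, and $h(j+1)+h(j-1)=g(j)$.

*Start.* If $S$ omits the first voter, then $\Delta(S)=0$. Otherwise apply Lemma 2 to $\eta^0$ with

$$f(P,Q)=\operatorname{sgn}(Q+w_0)-\operatorname{sgn}(P+w_0).$$

Here $f(-2\tau,0)=2\tau[w_0=\tau]$. The weight becomes $8\omega_0$, where

$$\omega_i=w_i\,[A_{i+1}=B_{i+1}=w_i].$$

*First part.* We claim that stage $i$ has three effects:

- it sums out $w_{i-1},r_i,\xi^i,\alpha_i,\beta_i,\alpha_i',\beta_i'$ and $\eta^i$;
- it introduces a summation variable $x_i\in\{-1,1\}$ and replaces $x_i^\pm$ by $\pm x_i$ in all later voters;
- it replaces the factor $\omega_{i-1}$ of the weight by $16\omega_i$.

Assume that the earlier stages are done, and drop the index $i$ where possible. No unprocessed voter depends on $w_{i-1}$ or $r$, because $x_{i-1}^\pm$ have already been replaced when $i>1$. Summing $\omega_{i-1}$ over these two signs gives

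$$g\big(P(\xi)+\alpha+\alpha'\big)\,[P(\xi)+Q(\xi)+s+s'=0].$$

The unprocessed voters depend on $\alpha,\beta,\alpha',\beta'$ only through $s$ and $s'$. For fixed $s,s'$, the weight is therefore

$$f(P,Q)=[P+Q+s+s'=0]\sum_{\alpha+\beta=s,\ \alpha'+\beta'=s'}g(P+\alpha+\alpha').$$

When the indicator holds, $Q+\beta+\beta'=-(P+\alpha+\alpha')$. Exchanging $(\alpha,\alpha')$ with $(\beta,\beta')$ thus shows that $f$ is antisymmetric.

If $s+s'=2\tau$, then one of $s,s'$ is $2\tau$ and the other is 0. So $\alpha+\alpha'$ takes each of the values $2\tau$ and $0$ once, and $f(-2\tau,0)=-\tau[s+s'=2\tau]$. Applying Lemma 2 to $\xi$ gives the weight

$$-4\sum_{\tau=\pm1}\tau\,[s+s'=2\tau]\,[P(\eta)+w=\tau]\,[Q(\eta)+w=-\tau].\tag{2}$$

For each $\tau$, write the two solutions of $s+s'=2\tau$ as $s=\tau+x_i$ and $s'=\tau-x_i$, with $x_i=\pm1$. Every nonzero term of (2) has $Q(\eta)+w=-\tau$, and hence

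$$x_i^+=x_i,\qquad x_i^-=-x_i.$$

Make this substitution in the later voters. For fixed $x_i$, none of them now depends on $\tau$, and only $\operatorname{Pair}(\eta^i;A_{i+1},B_{i+1})$ depends on $\eta$. The weight (2) is $4\tilde f(P(\eta),Q(\eta))$, where

$$\tilde f(P,Q)=-\sum_{\tau=\pm1}\tau\,[P+w=\tau]\,[Q+w=-\tau].$$

This function is antisymmetric. If $Q=0$, a nonzero term needs $\tau=-w$ and $P=-2w$, so $\tilde f(-2\sigma,0)=w[\sigma=w]$ for $\sigma=\pm1$. Applying Lemma 2 to $\eta$ gives the weight $16\omega_i$, proving the claim.

After stage $m$, no unprocessed voter depends on $w_m$. Summing over it leaves the weight $8\cdot16^m\,h(D_1)$.

*Second part.* Suppose the weight has the factor $h(D_i)$, where now $D_i=a_i+b_i+y_i+t_i-x_i$. Summing over $t_i$ turns this factor into $g(P-Q)$, evaluated on the quadruple $\zeta=(a_i,b_i,x_i,-y_i)$. The next two voters are $\operatorname{Pair}(\zeta;D_{i+1},D_{i+1}+\ell_i)$, and no later voter depends on $\zeta$. Since $g(P-Q)$ is antisymmetric and $g(-2\tau)=-\tau$, Lemma 2 replaces $h(D_i)$ by

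$$-4\,h(D_{i+1})\,[\ell_i=0].$$

*End.* Since $m$ is even and $h(z_1)=z_1$, the weight is now $2^{6m+3}z_1\prod_i[\ell_i=0]$, and only $z$ remains to be summed. If $S$ omits the last voter, the sum vanishes by the symmetry $z\mapsto-z$. Otherwise $S=U$ and the sum is $2^N\operatorname{gap}(\Lambda)$. This proves (1).

For tameness, delete from each panel the sources that nobody sees. This does not change its distribution. The bounds 21 and 7 can be read from the list of voters. In both panels the first voter overlaps exactly the next two, so the overlap graphs agree. Consecutive voters before the last one overlap, and the last voter overlaps a voter whose form contains $z_2$. So the overlap graph is connected. Finally, the fourth voter sees $\xi^1_1$, $\xi^1_3$ and $\eta^1_1$. These are seen by two, one and none of the voters of $\operatorname{Pair}(\eta^0;A_1,B_1)$, respectively. □

Balance systems can express any circuit.

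**Lemma 3.** *From a Boolean circuit one can construct in polynomial time a balance system with the same gap.*

*Proof.* We may assume that the circuit has fan-out at most two and consists of NOT gates and AND gates with two distinct inputs. Give each input and each gate a variable, with $z_1$ for the output. Take a separate variable $z_2$, and read a variable as true when it equals $z_2$.

For a NOT gate, require its input and output to sum to zero. A nonempty chain of such equations starting at $z_2$ supplies each AND gate with its own variable $o=-z_2$. For an AND gate with inputs $a,b$ and output $v$, add variables $v',v'',e$ and the equations

$$v+v'=0,\qquad v+v''=0,\qquad a+b+o+v'+v''+e=0.$$

They say that $a+b+o=2v-e$. This has exactly one solution, in which $v$ is the majority of $a,b,o$, and hence the AND of $a$ and $b$.

Every variable occurs at most four times. Each value of $z_2$ and each circuit input give exactly one solution, and $z_1z_2=1$ in it exactly when the circuit accepts. □

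## From panels to social networks

Two obstacles remain. In a graph the sources also vote, and their votes could reveal which panel is in use. We must also exclude every other graph as an explanation of the votes. We handle the first by using both panels at once, and the second by replacing each voter with a carefully chosen number of copies.

**Theorem 4.** *There are constants $c>0$ and $d$ with the following property. From a balance system $\Lambda$ with $m$ forms, one can construct in polynomial time two edge-disjoint graphs $G_0,G_1$ of maximum degree at most $d$, on the same $n=\Theta(m)$ vertices, such that:*

*(a) every set of fewer than $cn$ vertices has the same joint vote distribution in both graphs;*

*(b) $d_{TV}(\mathcal V_{G_0},\mathcal V_{G_1})\le2^{-cn}$;*

*(c) $G_0$ and $G_1$ are equivalent if and only if $\operatorname{gap}(\Lambda)=0$;*

*(d) every other graph $H$ on these vertices has $d_{TV}(\mathcal V_H,\mathcal V_{G_i})\ge c/n$ for $i=0,1$.*

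*The construction also gives an involution $\sigma$ of the vertices with $\sigma G_0=G_1$, and a round $e$ for which $\mathcal V_{G_1}(e)-\mathcal V_{G_0}(e)$ has the sign of $\operatorname{gap}(\Lambda)$.*

Take a tame pair $\Pi_0,\Pi_1$ with disjoint source sets $R_0,R_1$. For each voter $u$, create two *classes* $L_{0,u},L_{1,u}$ of new vertices. They have the same size, which we choose below. Let $L_j=\bigcup_uL_{j,u}$. The vertex set is $L_0\cup L_1\cup R_0\cup R_1$.

To *attach* $R_i$ to $L_j$ is to join every vertex of $L_{j,u}$ to all sources that $u$ sees in $\Pi_i$, for every $u$. In $G_0$, attach $R_0$ to $L_0$ and $R_1$ to $L_1$. In $G_1$, attach $R_0$ to $L_1$ and $R_1$ to $L_0$.

**Lemma 5.** *Let $u\neq v$ be vertices of an $n$-vertex graph. The covariance of their votes is zero if they have no common neighbor, and at least $1/(2n)$ otherwise. It equals 1 exactly when they have the same neighborhood and it has odd size. It depends only on their degrees and their number of common neighbors, and it is a multiple of $2^{-(\deg u+\deg v+2)}$.*

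*Proof.* Treat the coin of an even-degree vertex as one more input. Each vote is then the majority of $2j+1$ fair signs for some $j\le n/2$. It has mean zero and depends on all its inputs. This gives everything except the lower bound.

Given the preference $\xi$ of a common neighbor, such a vote has mean $\binom{2j}{j}4^{-j}\xi$, and $\binom{2j}{j}4^{-j}\ge(2n)^{-1/2}$. The conditional covariance is nonnegative by Harris's inequality for increasing functions of independent variables [9]. The law of total covariance finishes the proof. □

**Lemma 6.** *There is a constant $K$ such that, for every tame pair, class sizes at most $K$ can be chosen in polynomial time with the following property. If all vote covariances of a graph $H$ differ from those of $G_0$ by less than $1/(Kn)$, then $H\in\{G_0,G_1\}$.*

*Proof.* **Choosing the sizes.** The overlap graph has maximum degree at most 126. Color it greedily from a fixed finite palette so that voters within distance two get different colors, and so that one voter $u_0$ has a color used nowhere else.

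Fix algebraically independent positive reals $\theta_a$, one for each color $a$. Give classes of color $a$ the size $M_a=\lfloor t\theta_a\rfloor$, where $t$ is a large constant. For a set $I$ of colors, write $M(I)$ and $\theta(I)$ for the corresponding sums.

For intersecting color sets $I,I'$, let $\gamma(I,I')$ be the covariance of two vertices with degrees $M(I),M(I')$ and with $M(I\cap I')$ common neighbors. The central limit theorem and Sheppard's formula for Gaussian signs give

$$\lim_{t\to\infty}\gamma(I,I')=\frac2\pi\arcsin\rho,\qquad\text{where }\rho>0\text{ and }\rho^2=\frac{\theta(I\cap I')^2}{\theta(I)\,\theta(I')}.$$

If $I=I'$, the limit is 1. Otherwise, view $\rho^2$ as a rational function of $\theta$ in lowest terms. It is $\theta(I)/\theta(I')$ if $I\subsetneq I'$, and it has denominator $\theta(I)\theta(I')$ if the sets are incomparable. It is thus nonconstant, and by unique factorization it determines $\{I,I'\}$.

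By algebraic independence, the numbers $\rho$ for different pairs $\{I,I'\}$ with $I\ne I'$ are distinct and transcendental. The corresponding limits are then irrational, because sines of rational multiples of $\pi$ are algebraic. There are finitely many pairs, so we can fix $t$ once and for all such that:

> (∗) If $I\ne I'$, then $\gamma(I,I')$ differs from the value of $\gamma$ on every other unordered pair. It also differs from every covariance of two vertices of degree at most 141.

**Exact covariances.** Let $J$ join two vertices when they have a common neighbor in $G_0$. Its components are $L_0,L_1,R_0,R_1$. It has bounded degree, and its degree on $R_0\cup R_1$ is at most $7\cdot20=140$.

Let $H$ satisfy the hypothesis, with $K\ge2$. By Lemma 5, the pairs with a common neighbor in $H$ are exactly the edges of $J$. So every neighborhood of $H$ is a clique of $J$. In particular, it lies in one component of $J$, and its size is bounded by a constant independent of $K$. The covariances of $H$ and $G_0$ are therefore multiples of a fixed power of $1/2$. For large enough $K$ they must be equal.

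By Lemma 5 again, all vertices of a class have the same neighborhood in $H$. Hence every neighborhood of $H$ that lies in $L_j$ is a union of classes.

**Recovering colors.** For $r\in R_i$, let $I(r)$ be the set of colors in its audience. If $rr'$ is an edge of $J$, the voters in the union of the two audiences are within distance two of one another, so they have distinct colors. The covariance of $r$ and $r'$ is thus $\gamma(I(r),I(r'))$. Call the edge *proper* if the audiences differ, or equivalently if $I(r)\ne I(r')$.

The proper edges connect $R_i$. Indeed, $J$ is connected on $R_i$ and not all audiences are equal. So the sources with a given audience have a neighbor with a different audience, and that neighbor is adjacent to all of them.

Let $rr'$ be proper. The sets $\Gamma_H(r)$ and $\Gamma_H(r')$ intersect, so they lie in one component of $J$. It cannot be $R_0$ or $R_1$, since both degrees would then be at most 141, contradicting (∗). So for every $r\in R_i$, the set $\Gamma_H(r)$ is a union of classes. Let $I_H(r)$ be their set of colors.

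For any edge $rr'$ of $J$ in $R_i$, the sets $\Gamma_H(r)$ and $\Gamma_H(r')$ are intersecting cliques of $J$. Hence

$$\text{the classes in }\Gamma_H(r)\cup\Gamma_H(r')\text{ have distinct colors.}\tag{3}$$

The covariance in $H$ is therefore $\gamma(I_H(r),I_H(r'))$. On a proper edge, (∗) gives

$$\{I_H(r),I_H(r')\}=\{I(r),I(r')\}.$$

The third condition of tameness supplies a triangle of proper edges, on which these equations force $I_H=I$. Equality then propagates along proper edges to all of $R_i$.

**Recovering edges.** Fix $i$ and a voter $u$. Each source that $u$ sees in $\Pi_i$ is adjacent in $H$ to exactly one class of $u$'s color. By (3), this is the same class $\pi_i(u)$ for all these sources. Thus $\Gamma_H(r)$ is the union of $\pi_i(u)$ over the audience of $r$.

The color of $u_0$ is unique, so $\pi_i(u_0)=L_{j,u_0}$ for some $j=j(i)$. Suppose that $\pi_i(u)=L_{j,u}$ and that $u'$ overlaps $u$. Then $\pi_i(u')$ is adjacent to $L_{j,u}$ in $J$ and has the color of $u'$, so it is $L_{j,u'}$. By connectivity, the edges of $H$ at $R_i$ are exactly those attaching $R_i$ to $L_{j(i)}$.

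Every vertex of $L_{j(i)}$ now has a neighbor in $R_i$, and so has all its neighbors there. Hence $j(0)\ne j(1)$, and $H$ has no further edges. □

*Proof of Theorem 4.* Apply Lemma 6 to the pair from Theorem 1. The graphs are edge-disjoint and have degree at most $\max(21,7K)$. Also $2N\le n\le(2K+42)N$. Let $\sigma$ exchange $L_{0,u}$ with $L_{1,u}$ for each $u$, and fix the sources.

In either graph, the votes on $L_0,L_1,R_0,R_1$ form four independent blocks. The blocks $R_0$ and $R_1$ have the same distributions in both graphs. Each class votes unanimously. The class votes on $(L_0,L_1)$ have distribution $\mu_0\times\mu_1$ in $G_0$ and $\mu_1\times\mu_0$ in $G_1$. Together with (1), this gives (c).

A set of fewer than $N$ vertices misses a class of $L_0$ and a class of $L_1$, so (1) also gives (a). Since $|\operatorname{gap}(\Lambda)|\le2^{k-1}$,

$$d_{TV}(\mathcal V_{G_0},\mathcal V_{G_1})\le2\,d_{TV}(\mu_0,\mu_1)\le\frac{2^N\,2^{k-1}}{2^{18m+k+5}}=2^{-12m-2},$$

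which gives (b).

The two graphs have the same covariances, because $N>2$. A covariance difference of at least $1/(Kn)$ implies total variation distance at least $1/(2Kn)$. So Lemma 6 gives (d).

Finally, let $e$ be the round in which $L_{1,u_0}$ votes $-1$ and everyone else votes 1. Let $x,x'$ be its class votes on $L_0,L_1$. For some $\lambda>0$,

$$\mathcal V_{G_1}(e)=\lambda\,\mu_1(x)\mu_0(x'),\qquad\mathcal V_{G_0}(e)=\lambda\,\mu_0(x)\mu_1(x').$$

By (1), both $\mu_1(x)-\mu_0(x)$ and $\mu_0(x')-\mu_1(x')$ have the sign of the gap. Hence so does the difference of the two products. □

## The cost of recovery

### The number of rounds

**Theorem 7.** *For infinitely many $n$, there are two identifiable graphs on the same $n$ vertices, of maximum degree at most $d$, with the following property. On at least one of them, any algorithm that observes $T$ rounds and outputs a pair of vertices outputs an edge with probability at most $\frac12+\frac12T2^{-cn}$.*

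*Moreover, the worst-case number of rounds needed to recover an $n$-vertex graph up to equivalence, with probability $2/3$, is $2^{\Theta(n)}$. This also holds for graphs of maximum degree at most $d$.*

*Proof.* Take $k=2$ and $\ell_1=z_1+z_2$, followed by $m-1$ empty forms. The gap is $-1$. By Theorem 4(c) and (d), both graphs are identifiable. Their $T$-round distributions are within distance $T2^{-cn}$. Since the graphs share no edge, the algorithm's two success probabilities sum to at most $1+T2^{-cn}$.

The same bound applies to recovery up to equivalence. For that task, adding isolated vertices extends it to all large $n$, with a smaller $c$.

For the upper bound, a round is a function of $2n$ fair bits, so every probability $\mathcal V_G(x)$ is a multiple of $4^{-n}$. By Hoeffding's inequality, $O(n16^n)$ rounds estimate all $2^n$ of these with error below $4^{-n}/2$, with probability at least $2/3$. Rounding recovers $\mathcal V_G$, and exhaustive search finds a graph with this distribution. □

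### Hardness of deciding identifiability

**Theorem 8.** *Equivalence is $\mathsf{C_=P}$-complete and non-identifiability is $\mathsf{C_=P}$-hard, even for inputs of maximum degree at most $d$. Neither problem is in the polynomial hierarchy unless the hierarchy collapses.*

*Proof.* Apply Lemma 3 and Theorem 4 to a circuit. Its gap is zero exactly when $G_0$ and $G_1$ are equivalent. By (d), this happens exactly when $G_0$ is not identifiable.

For membership, let $C(G,H)$ count the pairs of $2n$-bit seeds on which $G$ and $H$, respectively, produce the same round. This is a $\#\mathsf P$ function, and

$$C(G,G)+C(H,H)-2C(G,H)=16^n\sum_x\big(\mathcal V_G(x)-\mathcal V_H(x)\big)^2.$$

So equivalence is the equality of two $\#\mathsf P$ functions, and lies in $\mathsf{C_=P}$.

Toda's theorem [14] states that $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$. Guessing and verifying the oracle answers gives $\mathsf P^{\#\mathsf P}\subseteq\mathsf{NP}^{\mathsf{C_=P}}$. A $\mathsf{C_=P}$-hard problem in $\Sigma_j^p$ would therefore imply $\mathsf{PH}=\Sigma_{j+1}^p$. □

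### Hardness of finding the maximum likelihood graph

We borrow from [7, Theorem 5] the idea of using simulated rounds to control the maximizer and then appending one chosen round. Here the simulated rounds leave an exact tie between two graphs, and the chosen round breaks it.

**Theorem 9.** *There is a randomized polynomial-time algorithm that finds the sign of a nonzero circuit gap with probability at least $2/3$, using one call to an oracle that returns a maximum likelihood graph for a list of rounds.*

*Proof.* Construct $G_0,G_1,\sigma,e$ using Lemma 3 and Theorem 4. Add empty forms if needed, so that $n$ exceeds a suitable constant. Draw a list $Y$ of $T=\lceil4n^4/c^2\rceil$ rounds from $G_0$, and query the oracle on $(Y,\sigma Y,e)$. Write $\mathcal L_H$ for the probability of $Y$ under $H$. The likelihood of $H$ on the query is

$$\mathcal L_H\,\mathcal L_{\sigma H}\,\mathcal V_H(e).$$

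The product of the first two factors is the same for $G_0$ and $G_1$. When it is positive, the more likely of these two graphs reveals the sign of the gap. It remains to show that this graph beats all others.

Distributions at total variation distance $\delta$ have Hellinger affinity at most $\sqrt{1-\delta^2}$. For $H\notin\{G_0,G_1\}$, Theorem 4(d) therefore gives

$$\mathbb E\sqrt{\mathcal L_H/\mathcal L_{G_0}}\le(1-c^2/n^2)^{T/2}\le \exp(-2n^2).$$

Apply Markov's inequality and a union bound over at most $2^{n^2/2}$ graphs. With probability $1-o(1)$, all such $H$ have $\mathcal L_H\le4^{-n}\mathcal L_{G_0}$. This set of graphs is closed under $\sigma$, so each has likelihood at most $16^{-n}\mathcal L_{G_0}^2$ on the query.

By Theorem 4(b), the event $\mathcal L_{G_1}<\mathcal L_{G_0}/2$ has probability at most $2T2^{-cn}=o(1)$. The larger of $\mathcal V_{G_0}(e)$ and $\mathcal V_{G_1}(e)$ is positive, and hence at least $4^{-n}$. So with probability $1-o(1)$, the better of $G_0,G_1$ has likelihood at least $\frac12 4^{-n}\mathcal L_{G_0}^2$ and is the unique maximizer. □

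## The squared adjacency problem

We reduce from deciding whether a graph has a fixed-point-free automorphism of order two, which is $\mathsf{NP}$-complete (Lubiw [13]; see also [2, Lemma 3.3]). The link between involutions and lists of neighborhoods goes back to Lalonde [12]. Bose et al. [2] use the same source problem for a different question, that of writing an adjacency matrix as a product of two others.

**Theorem 10.** *Deciding whether a matrix is the square of the adjacency matrix of a graph is $\mathsf{NP}$-complete. So is deciding whether a rational matrix is the vote covariance matrix of a graph.*

*Proof.* Both problems are in $\mathsf{NP}$, since each covariance can be computed by summing polynomially many products of binomial probabilities.

Let $F$ be an instance of the automorphism problem with at least two vertices. By complementing if necessary, assume that $F$ is connected. Form $F^*$ by replacing each edge with two internally disjoint paths of length four. It is bipartite, with all original vertices on one side. Form $Z$ by adding a loop at each original vertex, represented by a diagonal 1 in the adjacency matrix $A_Z$.

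The two instances are $A_Z^2$ and the covariance matrix obtained by applying the voting rule to $Z$.

Suppose $F$ has a fixed-point-free involutive automorphism. Extend it along the paths to an involutive automorphism $\sigma$ of $Z$, with permutation matrix $S$. Then $A=A_ZS$ is a symmetric 0–1 matrix with $A^2=A_Z^2$. Its diagonal is zero, because $\sigma$ preserves the sides of $F^*$ and fixes no vertex with a loop. The graph of $A$ also has the same vote distribution as $Z$, since $S$ only relabels the preferences. So both instances are positive.

Conversely, suppose a graph $H$ solves either instance. Then the same pairs of vertices have a common neighbor in $H$ as in $Z$. For covariances this follows from Lemma 5, whose proof allows loops. Let $J$ be the graph of these pairs.

Consider the bipartite graph $\widetilde Z$ that joins $(u,0)$ to $(v,1)$ whenever $u\in\Gamma_Z(v)$. It consists of two copies of $F^*$, with a matching between corresponding original vertices. It has no cycle of length four or six. Hence each clique of $J$ with at least two vertices lies in $\Gamma_Z(v)$ for exactly one $v$.

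Each $\Gamma_Z(v)$ contains an edge of $J$, and the neighborhoods of $H$ are cliques that cover all edges of $J$. Since $H$ and $Z$ have equally many vertices, each $\Gamma_Z(v)$ must be covered by a single neighborhood of $H$. Thus $\Gamma_H(v)=\Gamma_Z(\pi v)$ for some permutation $\pi$.

Let $\varphi$ exchange $(v,0)$ with $(\pi v,1)$ for each $v$. Since $H$ is undirected, $\varphi$ is an automorphism of $\widetilde Z$. Since $H$ has no loops, $\varphi$ sends no vertex to a neighbor.

The original vertices of $\widetilde Z$ are those of degree at least three, and the matching edges are the only edges between them. So $\varphi$ preserves the matching and permutes the two copies of $F^*$. It exchanges the copies, because their original vertices lie on opposite sides of $\widetilde Z$. On original vertices we therefore have $\varphi(v,j)=(\sigma v,1-j)$ for an automorphism $\sigma$ of $F$. This automorphism is an involution because $\varphi$ is. It has no fixed point because $(v,0)$ and $(v,1)$ are adjacent. □

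## Conclusion

With unbiased opinions, every bounded-degree network can be recovered from $O(\log n)$ rounds in the independent conversation model. In the common neighbor model, some bounded-degree networks need $2^{\Omega(n)}$ rounds even though their votes determine them uniquely. The two alternatives to exact recovery proposed in [7], maximizing likelihood and matching covariances, are both computationally hard in this model.

These are worst-case results. The graphs $G_0$ and $G_1$ each have two components and differ by a relabeling, so what stays hidden is which agents are linked. The degree bound $d$ is a large constant that we have not computed, although the underlying panels have degree at most 21. It remains open how small $d$ can be, and whether the exponential lower bound holds for connected or regular graphs.
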